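# All good clusterings of a data set lie near one dendrogram

Claude

*Autonomous unpublished manuscript*

**Highlights**

- One dendrogram approximates the good clusterings of a data set for all numbers of clusters at once.
- The error does not grow with the number of levels, and clusters may be arbitrarily small.
- For balanced clusterings, the accuracies that can be guaranteed together are determined up to an absolute constant.
- The results are model free and cover K-means and the Normalized Cut.

**Abstract.** Suppose that a data set has good clusterings for many values of $K$. Must they all be, approximately, levels of the same tree? We prove that they must. Following Meilă, we score a clustering $X$ by $\delta(X)$, the excess of its cost over the spectral lower bound divided by the eigengap. Every data set has a dendrogram, computable in polynomial time from the eigenvectors, whose level with exactly $K$ clusters is within misclassification distance $1000\,\delta(X)$ of every $K$-clustering $X$, for all $K$. We also give a condition on pairs of levels under which prescribed accuracies can be met together, and show that for balanced clusterings it is necessary up to a constant. The analogous result for the $\chi^2$ distance is false.

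*Keywords:* K-means clustering, spectral clustering, hierarchical clustering, cluster validation, model free

## 1. Motivation

Meilă [10] showed that a clustering with small score $\delta$ is essentially the only good one. Its misclassification distance to the optimum is of order $\delta p_{\max}$, where $p_{\max}$ is the relative weight of its largest cluster. That theorem holds the number of clusters $K$ fixed. A data set can have good clusterings for many $K$, and the user then holds several validated answers. We ask whether they fit together, so that one dendrogram can report them all.

There is a reason to hope so: good clusterings are close to principal subspaces, and these are nested. For two clusterings, a short calculation gives approximate nesting. The difficulty is to make many levels exactly nested, with the right number of clusters at each, without accumulating errors. Clusterings that are pairwise nested up to a single point can be arbitrarily many points away from every dendrogram. In the $\chi^2$ distance, through which the proof in [10] passes, errors accumulate even for good clusterings. We show that in the misclassification distance they do not.

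Section 2 fixes notation and previews the results. Section 3 constructs the dendrogram. Section 4 lets each level have its own accuracy, and Section 5 gives the lower bounds. Sections 6 and 7 review earlier work and discuss limitations. The lemmas and propositions are proved in the Appendix.

## 2. Definitions and representations

### 2.1. Clusterings and dendrograms

The points $1,\dots,n$, with $n\ge2$, have weights $w_i>0$ that sum to 1. For a nonempty set $S$ of weight $w(S)$, let $x_S$ be the unit vector with entries $\sqrt{w_i/w(S)}$ on $S$ and 0 elsewhere.

A *$K$-clustering* is a partition into $K$ nonempty clusters. We identify it with the $n\times K$ matrix $X$ whose columns are the vectors $x_C$, and write $C\in X$ for its clusters. Let $P_X=XX^\top$ and $p_{\max}(X)=\max_{C\in X}w(C)$. The misclassification distance between two $K$-clusterings is the metric

$$d(X,X')=1-\max_\pi\sum_{C\in X}w(C\cap\pi(C)),$$

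where $\pi$ ranges over the bijections between their clusters.

A *dendrogram* is a sequence $H=(H_1,\dots,H_n)$ in which $H_K$ is a $K$-clustering and $H_{K+1}$ refines $H_K$.

### 2.2. Flags and quadratic costs

Let $u_1,\dots,u_n$ be an orthonormal basis with $u_1=(\sqrt{w_i})_i$, and let $\Pi_K$ be the orthogonal projector onto the span of $u_1,\dots,u_K$. We call the sequence $(\Pi_K)$ a *flag*. The *residual* of a $K$-clustering $X$ is

$$e(X)=\|(I-\Pi_K)X\|_F^2=\|(I-P_X)\Pi_K\|_F^2=\tfrac12\|P_X-\Pi_K\|_F^2. \tag{1}$$

All three expressions equal $K-\operatorname{tr}P_X\Pi_K$.

We consider costs $\mathcal D(X)=c_K-\operatorname{tr}X^\top AX$, where $A$ is symmetric and $c_K$ depends only on $K$ and the data. For K-means, the weights are equal and $A$ is the Gram matrix of the centered data. For the Normalized Cut (NCut), the weights are proportional to the degrees and $A$ is the normalized similarity matrix.

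In the *spectral flag*, $u_2,\dots,u_n$ are eigenvectors of $(I-\Pi_1)A(I-\Pi_1)$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_{n-1}$. For $1<K<n$, put

$$\mathcal D_K^*=c_K-\operatorname{tr}A\Pi_K,\qquad \delta(X)=\frac{\mathcal D(X)-\mathcal D^*_K}{\sigma_{K-1}-\sigma_K},$$

with $\delta(X)=\infty$ if the gap is zero. Theorem 1 of [10] states that, for the spectral flag,

$$e(X)\le\delta(X). \tag{2}$$

To recall why, let $a_j=u_{j+1}^\top P_Xu_{j+1}\in[0,1]$. Both $\sum_{j<K}(1-a_j)$ and $\sum_{j\ge K}a_j$ equal $e(X)$, while $\mathcal D(X)-\mathcal D_K^*=\sum_{j<K}\sigma_j(1-a_j)-\sum_{j\ge K}\sigma_ja_j$.

### 2.3. Two clusterings

**Lemma 1.** *Let $X$ and $X'$ have $K\le L$ clusters, respectively, and put $s=\big(\sqrt{e(X)}+\sqrt{e(X')}\big)^2$. Then*

$$\|(I-P_{X'})X\|_F^2\le s. \tag{3}$$

*Moreover, $X'$ refines $X$ after the deletion of points of total weight at most $s\,p_{\max}(X)$, and $p_{\max}(X')\le(1+s)\,p_{\max}(X)$.*

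When $K=L$, the left side of (3) is $K-\phi(X,X')$, where $\phi(X,X')=\|X^\top X'\|_F^2$. This is $K$ times the squared $\chi^2$ distance of [10]. We use (3) in place of Lemma 1 of [10], whose bound as printed vanishes when just one of the two scores is zero. Proposition 1 below, with $K=L$, shows that this cannot hold. The replacement affects only constants in Theorem 3 of [10].

### 2.4. Summary of results

> **Informal version of Corollary 1.** *Every data set has a dendrogram $H$ with $d(X,H_K)=O(\delta(X))$ for all $K$ and all $K$-clusterings $X$.*

> **Informal version of Corollary 2.** *Given a threshold $\delta_0\le1$, one dendrogram has $d(X,H_K)=O(\delta_0\,p_{\max}(X))$ for all $X$ with $\delta(X)\le\delta_0$.*

> **Informal version of Theorem 3.** *Fix a threshold $\delta_K$ for each level. One dendrogram can always come within $r_K$ of all the balanced $K$-clusterings that meet it if and only if $\max(r_K,r_L)\gtrsim\delta_L/K$ for all $K\le L$.*

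## 3. A flag can be rounded to a dendrogram

Fix a flag and a number $p\in(0,1]$. We construct a dendrogram that approximates every clustering with $p_{\max}\le p$ and small residual. There are three steps. First we build nested partitions, ignoring their numbers of clusters. Then we order the points so that the first $K$ represent the important clusters of level $K$. Finally we attach the other points to these representatives.

For the first step, embed the points at level $K$ by

$$y_i^K=\sqrt{p/(2w_i)}\;\Pi_Kx_{\{i\}},\qquad\text{and let}\qquad \rho_K(S,z)^2=\frac1{w(S)}\sum_{i\in S}w_i\|y_i^K-z\|^2 .$$

Two sets $S,S'$ are *$K$-linked* if some $z\in\mathbb R^n$ has $\rho_K(S,z)\le1/7$ and $\rho_K(S',z)\le1/7$.

Let $Q_n$ consist of the singletons. For $K=n-1,\dots,1$, obtain $Q_K$ from $Q_{K+1}$ by merging $K$-linked pairs of clusters, in any order, until none remains. The partition $Q_K$ need not have $K$ clusters. However, $Q_1$ has just one, because the $y_i^1$ coincide.

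Since $y_i^K=\Pi_Ky_i^L$ for $K\le L$, sets that are $L$-linked are also $K$-linked. Every merge that led to $Q_K$ would therefore have been allowed at level $K$. This is why the next bound involves no other level.

**Lemma 2.** *Let $K<n$, and let $X$ be a $K$-clustering with $p_{\max}(X)\le p$.*

*(i) $\|(I-P_{Q_K})\Pi_K\|_F^2\le10\,e(X)$.*

*(ii) There are disjoint sets $T_C$, $C\in X$, each of which is empty or a cluster of $Q_K$, with $\sum_Cw(C\triangle T_C)\le245\,p\,e(X)$.*

For the second step, call $S\in Q_K$ *resolved* at level $K$ if $x_S^\top\Pi_Kx_S\ge2/3$.

**Lemma 3.** *The points can be ordered so that the following holds for every $K<n$ and every $K$-clustering $X$ with $p_{\max}(X)\le p$. All but at most $132\,e(X)$ of the resolved clusters of $Q_K$ contain exactly one of the first $K$ points.*

We treat this as a scheduling problem. A point that comes too early splits a cluster, and a point that comes too late leaves a cluster unrepresented. A good schedule exists because $\Pi_L-\Pi_K$ has rank $L-K$, which limits the number of points that must be placed between positions $K$ and $L$.

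**Theorem 1.** *For every flag and every $p\in(0,1]$ there is a dendrogram $H$ such that*

$$d(X,H_K)\le1000\,p\,e(X)$$

*for every $K$ and every $K$-clustering $X$ with $p_{\max}(X)\le p$.*

**Proof.** Order the points as in Lemma 3. Give each point but the first a parent, namely an earlier point that shares a cluster of $Q_L$ with it for the largest possible $L$. To form $H_K$, follow parents from each point until one of the first $K$ points is reached, and group the points by where they stop. This defines a dendrogram.

If $S\in Q_K$ contains exactly one of the first $K$ points, every other point of $S$ has its parent in $S$. Thus $S$ lies inside one cluster of $H_K$, and different such sets lie inside different clusters.

The case $K=n$ is trivial. Fix $K<n$ and $X$, and take the sets $T_C$ of Lemma 2. Call $C$ *lost* if $T_C$ is empty or not resolved. We claim that a lost cluster satisfies

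$$\sqrt{w(C)/3}\le\sqrt{w(C\triangle T_C)}+\sqrt{w(C)}\,\|(I-\Pi_K)x_C\|. \tag{4}$$

This is clear if $T=T_C$ is empty. Otherwise put $\gamma=x_T^\top x_C$. Then

$$1/\sqrt3<\|(I-\Pi_K)x_T\|\le\sqrt{1-\gamma^2}+\|(I-\Pi_K)x_C\|.$$

Also, $w(C)(1-\gamma^2)$ is the squared distance from $\sqrt{w(C)}\,x_C$ to the line spanned by $x_T$. It is therefore at most $\|\sqrt{w(C)}\,x_C-\sqrt{w(T)}\,x_T\|^2=w(C\triangle T)$, which proves (4).

Using $(a+b)^2\le\frac{17}{16}a^2+17b^2$, we see that a lost cluster has weight at most

$$B_C=\tfrac{51}{16}\,w(C\triangle T_C)+51\,p\,\|(I-\Pi_K)x_C\|^2 .$$

If $C$ is not lost and $T_C$ contains exactly one of the first $K$ points, match $C$ with the cluster of $H_K$ that contains $T_C$. Its misclassified weight is then at most $w(C\setminus T_C)\le B_C$. At most $132\,e(X)$ clusters are neither lost nor matched, and each has weight at most $p$. Extending the matching to a bijection gives

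$$d(X,H_K)\le\sum_CB_C+132\,p\,e(X)\le\big(\tfrac{51}{16}\cdot245+51+132\big)\,p\,e(X)\le1000\,p\,e(X).\qquad\square$$

The construction takes polynomially many arithmetic operations. Sets with weighted means $\mu,\mu'$ and variances $v,v'$ are linked exactly when $v,v'\le1/49$ and $\|\mu-\mu'\|\le\sqrt{1/49-v}+\sqrt{1/49-v'}$. The ordering requires eigenvalue counts and one bipartite matching.

**Corollary 1.** *Every data set has a dendrogram $H$ with $d(X,H_K)\le1000\,\delta(X)$ for all $1<K<n$ and all $K$-clusterings $X$. For the Normalized Cut, the same dendrogram satisfies*

$$d(X,H_K)\le1000\,\frac{\mathrm{NCut}(X)}{1-\lambda_{K+1}}$$

*whenever $\lambda_{K+1}$, the $(K+1)$st largest eigenvalue of $A$, is below 1.*

**Proof.** Take the spectral flag and $p=1$. Use (2) for the first claim. For the second, $\mathrm{NCut}(X)=\operatorname{tr}X^\top(I-A)X\ge(1-\lambda_{K+1})\,e(X)$. □

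## 4. Extension to a separate accuracy for each level

Theorem 1 uses one bound $p$ at all levels, although finer clusterings usually have smaller clusters. To change $p$ from level to level, we graft a new top onto an existing dendrogram.

**Lemma 4.** *Let $H$ be a dendrogram and $Y$ an $L$-clustering with $p_{\max}(Y)\le p\le 1$. There is a dendrogram $H'$, equal to $H$ at levels $L$ and beyond, such that*

$$d(X,H'_K)\le1000\,p\,\big(\sqrt{e(X)}+\sqrt{e(Y)}\big)^2+d(Y,H_L)$$

*for every $K\le L$ and every $K$-clustering $X$ with $p_{\max}(X)\le p$.*

Lemma 1 allows a coarse clustering $X$ and a fine clustering $X'$ to conflict on a weight of about $p_{\max}(X)\,e(X')$. One of the two levels has to absorb this error. The next theorem says that these pairwise conflicts are the only obstruction.

**Theorem 2.** *Let $X_1,\dots,X_m$ be clusterings with $K_1\le\dots\le K_m$ clusters. Let $1\ge p_1\ge\dots\ge p_m$ satisfy $p_t\ge p_{\max}(X_t)$, and let $r_1,\dots,r_m$ satisfy*

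$$p_s\,e(X_t)\le\max(r_s,r_t)\qquad\text{for all }s\le t. \tag{5}$$

*Then some dendrogram $H$ has $d(X_t,H_{K_t})\le16000\,r_t$ for every $t$.*

**Proof.** Write $e_t=e(X_t)$ and $\theta_t=\min_{s\le t}r_s/p_s$. Call $t$ *eligible* if $e_t\le\theta_t$. By (5), the index 1 is eligible.

Set $a_1=1$. Let $a_{j+1}$ be the first eligible index after $a_j$ with $p_{a_{j+1}}\le p_{a_j}/2$, as long as one exists. These indices divide $1,\dots,m$ into consecutive blocks, with block $j$ starting at $a_j$. Put $q_j=p_{a_j}$. Every eligible $s$ in block $j$ or an earlier block has $p_s>q_j/2$.

We first show that

$$q_j\max(e_t,\theta_t)\le2r_t\qquad\text{for }t\text{ in block }j. \tag{6}$$

If $t$ is eligible, then $q_j\theta_t\le2p_t\theta_t\le2r_t$. Otherwise choose $s\le t$ with $\theta_t=r_s/p_s$. This $s$ is eligible, because $e_s\le r_s/p_s=\theta_s$. Since $p_se_t>r_s$, condition (5) forces $p_se_t\le r_t$. Hence $q_je_t\le2r_t$.

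We now process the blocks from last to first, and establish

$$d(X_t,H_{K_t})\le8000\,q_j\max(e_t,\theta_t)\qquad\text{for }t\text{ in block }j. \tag{7}$$

For the last block, use Theorem 1 with $p=q_j$. For an earlier block $j$, put $a=a_{j+1}$ and apply Lemma 4 with $Y=X_a$ and $p=q_j$. The levels used by later blocks do not change. For $t$ in block $j$ we have $e_a\le\theta_a\le\theta_t$, so the new distance is at most

$$4000\,q_j\max(e_t,\theta_t)+8000\,q_{j+1}\theta_a .$$

As $q_{j+1}\le q_j/2$, this gives (7). The theorem follows from (6) and (7). □

**Corollary 2.** *For every data set and every $\delta_0\ge0$, there is a dendrogram $H$ such that*

$$d(X,H_K)\le16000\,(1+4\delta_0)\,\delta_0\,p_{\max}(X)$$

*for all $1<K<n$ and all $K$-clusterings $X$ with $\delta(X)\le\delta_0$.*

**Proof.** List all these clusterings by nondecreasing number of clusters. Put $p_t=\max_{s\ge t}p_{\max}(X_s)$ and $r_t=\delta_0p_t$. Then (2) gives (5), and Lemma 1 gives $p_t\le(1+4\delta_0)\,p_{\max}(X_t)$. □

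For a common threshold $\delta_0\le1$, exact nesting of all levels thus costs only a constant factor over the radius that [10] gives for one level.

## 5. The bounds are tight up to constants

In this section all data sets are unweighted and the cost is the K-means distortion, except in Theorem 3, whose part (i) holds for every cost of Section 2.2. Call a $K$-clustering *balanced* if $p_{\max}\le2/K$.

**Proposition 1.** *Let $2\le K\le L$, and let $\eta\in(0,1/2]$ be rational. There are arbitrarily large data sets with a balanced $K$-clustering $X$ and a balanced $L$-clustering $X'$ such that $\delta(X)=0$, $\delta(X')\le4K\eta$, and every dendrogram satisfies*

$$d(X,H_K)+d(X',H_L)\ge\eta .$$

Take $K=2$. A dendrogram as in Corollary 1 must have $H_2=X$, and hence $d(X',H_L)\ge\delta(X')/8$, however large $L$ is. So the constant in Corollary 1 cannot be replaced by a multiple of $p_{\max}$, and the dendrogram of Corollary 2 has to depend on $\delta_0$.

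Now fix a finite set $\mathcal K$ of integers at least 2, and thresholds $\delta_K\in[0,2K]$ for $K\in\mathcal K$. Call the radii $r_K\ge0$ *attainable* if every data set with $n>\max\mathcal K$ has a dendrogram $H$ such that $d(X,H_K)\le r_K$ for all $K\in\mathcal K$ and all balanced $K$-clusterings $X$ with $\delta(X)\le\delta_K$.

**Theorem 3.**

*(i) If $\max(r_K,r_L)\ge32000\,\delta_L/K$ for all $K\le L$ in $\mathcal K$, then the radii are attainable.*

*(ii) If the radii are attainable, then $\max(r_K,r_L)\ge\delta_L/(8K)$ for all $K\le L$ in $\mathcal K$.*

**Proof.** For (i), list all the clusterings concerned and apply Theorem 2, giving each $K$-clustering the size bound $2/K$ and the radius $r_K/16000$. For (ii), Proposition 1 gives $r_K+r_L\ge\eta$ for every positive rational $\eta\le\delta_L/(4K)$. □

Two further examples rule out simpler approaches. The first shows that pairwise nesting, as in Lemma 1, is not enough by itself.

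**Proposition 2.** *For every $h\ge1$ there are clusterings $X_1,\dots,X_{2^h}$, with $K_1\le\dots\le K_{2^h}$ clusters, such that for all $s<t$, $X_t$ refines $X_s$ after the deletion of one point. Yet every dendrogram has $d(X_t,H_{K_t})\ge h/n$ for some $t$.*

The second shows that Corollary 2 has no $\chi^2$ analog. By (3), two $K$-clusterings with scores at most $\delta_0$ satisfy $K-\phi\le4\delta_0$. No bound that tends to zero with $\delta_0$ holds for a dendrogram.

**Proposition 3.** *For every $m\ge1$ there is a data set such that, for every dendrogram $H$, some $K$ and some $K$-clustering $X$ have $\delta(X)\le2/m$ and $K-\phi(X,H_K)\ge1/4$.*

## 6. Existing work on spectral and hierarchical guarantees

**Model-free guarantees.** The score $\delta$ and inequality (2) are due to Meilă [10]. Meilă and Zhang [12] obtain guarantees for a fixed $K$ from convex relaxations. In [11] that method certifies the stability of a given tree under Dasgupta's cost, but it does not relate the tree to good flat clusterings.

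**Rounding one eigenspace.** Peng et al. [13] and Macgregor and Sun [9] analyze spectral clustering for a fixed $K$. Let $\Upsilon$ be $1-\lambda_{K+1}$ divided by the $K$-way expansion constant. For cluster weights in $[1/(2K),2/K]$ and $\Upsilon$ large enough, Theorem 2 of [9] gives misclassification distance at most $1088(1+\kappa)/\Upsilon$, where $\kappa\ge1$ is the approximation ratio of a K-means subroutine. In that setting $e(X)\le K/\Upsilon$, so Theorem 1 with $p=2/K$ gives $2000/\Upsilon$. It needs no lower bound on cluster weights, and it covers every other clustering with $p_{\max}\le2/K$ by the same tree.

Sinop [14] rounds one subspace in spectral norm, with no restriction on cluster sizes. Tyler and Zanetti [15] sharpen the bounds between eigenvectors and cluster indicators for graphs with clusters at several scales. We know of no earlier result that rounds a whole flag to nested partitions with a loss independent of the number of levels.

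**Hierarchies.** Dasgupta and Long [4] and Lin et al. [8] construct hierarchies whose cost is within a constant factor of optimal at every level; see also [1]. Such a guarantee controls $\delta(H_K)$ only up to a multiple of $\mathcal D_K^*/(\sigma_{K-1}-\sigma_K)$. This ratio can be arbitrarily large even when the optimum has score zero.

Balcan et al. [2,3] build a tree with a pruning close to a target clustering. They assume separation properties of one fixed similarity function, and clusters that are large compared with the noise. Spectral hierarchies have also been analyzed for Dasgupta's cost [6] and under hierarchical block models [7].

**Borrowed tools.** Building a dendrogram from an ordering and parent pointers follows [4], and grouping levels into geometric scales follows [4,8]. Matching items to intervals of positions is classical [5]. Bounding a Laplacian by twice its diagonal, as in the proof of Lemma 3, is used for cluster indicators in [14].

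## 7. Discussion

Hierarchical structure is usually a modeling assumption. For clusterings near the spectral bound it is a consequence: however many of them a data set has, they are approximately levels of one tree.

The guarantee concerns labels rather than cost, and this is unavoidable. In Proposition 3, inequality (3) forces $\sqrt{\delta(H_K)}\ge1/2-\sqrt{2/m}$ at a level where a score of at most $2/m$ is available. The levels of a dendrogram can all be close to the good clusterings, but they cannot always be good themselves.

We have not optimized the constants or tested the construction on data. The best constant in Corollary 1 lies between $1/8$ and $1000$. In practice, $d(X,H_K)$ can be computed exactly for any clustering at hand. Finally, Theorem 2 allows arbitrary cluster sizes, but we have proved the necessity of its condition only for balanced clusterings.

## Appendix

**Proof of Lemma 1.** Write $X=\Pi_KX+(I-\Pi_K)X$. Since $\Pi_K\preceq\Pi_L$,

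$$\|(I-P_{X'})X\|_F\le\|(I-P_{X'})\Pi_L\|_F+\|(I-\Pi_K)X\|_F ,$$

which is (3). With $m_{CC'}=w(C\cap C')$, direct expansion gives

$$\|(I-P_{X'})X\|_F^2=\sum_{C'\in X'}\sum_{C\in X}\frac{m_{CC'}}{w(C)}\Big(1-\frac{m_{CC'}}{w(C')}\Big). \tag{A.1}$$

Each inner sum is at least $\{w(C')-\max_Cm_{CC'}\}/p_{\max}(X)\ge0$. Keeping only the heaviest part of each $C'$ therefore gives the refinement claim. Each inner sum is also at least $w(C')/p_{\max}(X)-1$, which gives the last claim. □

**Proof of Lemma 2.** We omit the index $K$ from $y_i^K$ and $\rho_K$. Define the *centers* $\nu_C=\sqrt{p/(2w(C))}\,x_C$ for $C\in X$. They are orthogonal and $w(C)\le p$, so distinct centers are at distance at least 1. Let $C(i)$ be the cluster of $i$, and put

$$R(S)=\sum_{i\in S}w_i\|y_i-\nu_{C(i)}\|^2 .$$

Since $\nu_{C(i)}=\sqrt{p/(2w_i)}\,P_Xx_{\{i\}}$, Eq. (1) gives

$$\sum_{S\in Q_K}R(S)=\frac p2\|\Pi_K-P_X\|_F^2=p\,e(X). \tag{A.2}$$

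Let $\mu_S$ be the weighted mean of the $y_i$ over $S$, and let $v_S=\rho(S,\mu_S)^2$. Then $\rho(S,z)^2=v_S+\|\mu_S-z\|^2$. Choose a center $\nu(S)$ nearest to $\mu_S$, and put

$$\Phi(S)=w(S)\,\rho(S,\nu(S))^2=\min_Cw(S)\,\rho(S,\nu_C)^2 .$$

We claim that every set formed on the way to $Q_K$ satisfies

$$\Phi(S)\le5R(S). \tag{A.3}$$

This is clear for singletons. Suppose that $S$ and $S'$ satisfy (A.3) and are merged. They are $K$-linked through some point $z$. Let $\nu$ be a center nearest to $z$. It suffices to prove $w(S)\rho(S,\nu)^2\le5R(S)$, since the same argument applies to $S'$ and the two bounds add.

If $\nu=\nu(S)$, this is (A.3). Otherwise put $h=\|z-\nu(S)\|$. Then $\|z-\nu\|\le h$, so $h\ge1/2$ and $\rho(S,\nu)\le h+1/7$. Every center is at distance at least $\|\mu_S-\nu(S)\|\ge h-\|\mu_S-z\|$ from $\mu_S$. By Minkowski's inequality,

$$\sqrt{R(S)/w(S)}\ \ge\ h-\|\mu_S-z\|-\sqrt{v_S}\ \ge\ h-\sqrt2\,\rho(S,z)\ \ge\ h-\sqrt2/7 .$$

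For $h\ge1/2$,

$$\frac{h+1/7}{h-\sqrt2/7}\le\frac9{7-2\sqrt2}<\sqrt5 .$$

This proves (A.3).

Part (i): For $i\in S\in Q_K$, column $i$ of $\Pi_K(I-P_{Q_K})$ is $\sqrt{2w_i/p}\,(y_i-\mu_S)$. The squared norm in (i) is therefore $(2/p)\sum_Sw(S)v_S\le(2/p)\sum_S\Phi(S)\le10\,e(X)$.

Part (ii): Call $S\in Q_K$ *tight* if $\rho(S,\nu(S))\le1/7$. Two tight clusters with the same center would be linked, so each center belongs to at most one. Let $T_C$ be the tight cluster with center $\nu_C$, or the empty set if there is none.

A cluster that is not tight has $w(S)\le49\,\Phi(S)\le245\,R(S)$. Each $i\in T_C\setminus C$ satisfies $1\le\|y_i-\nu_C\|+\|y_i-\nu_{C(i)}\|$, so

$$w(T_C\setminus C)\le2\Phi(T_C)+2R(T_C)\le12\,R(T_C).$$

The sum $\sum_Cw(C\triangle T_C)$ counts the points of non-tight clusters once, the points of the sets $T_C\setminus C$ twice, and no others. Now apply (A.2). □

**Proof of Lemma 3.**

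*Paths.* Form the rooted tree whose nodes are the pairs $(S,K)$ with $S\in Q_K$. The children of $(S,K)$ are the nodes $(S',K+1)$ with $S'\subseteq S$. All leaves $(\{i\},n)$ are resolved, because $\Pi_n=I$.

The *due date* of a node is the least level of a resolved node among itself and its descendants. For each non-leaf node, choose a child with least due date and call it the *heir*. The edges to heirs split the tree into $n$ paths, where path $i$ ends at leaf $i$. A node that is not resolved has the same due date as its heir. Hence:

(∗) If a node has due date $L$, then the level-$L$ node of its path is resolved.

Let $b_i$ be the level of the top node of path $i$, and let $f_i\ge b_i$ be the due date of that node. If $(S,K)$ lies on path $i$, then $i$ is the only point of $S$ with $b_i\le K$, and $f_i$ is at most the due date of $(S,K)$.

Fix $L$. For each $i$ with $f_i\le L$, let $S_i$ be the set at the deepest resolved node of path $i$ whose level is at most $L$. These sets are disjoint. Otherwise the node of some $S_j$ would be a proper descendant of the node of some $S_i$. The route between them leaves path $i$ through a child that is not an heir and has due date at most $L$. The heir among its siblings then also has due date at most $L$, and (∗) contradicts the choice of $S_i$.

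Let $Z_L$ be the matrix with the orthonormal columns $x_{S_i}$. Since the projectors increase with the level, the diagonal entries of $M_L=Z_L^\top\Pi_LZ_L$ are at least $2/3$.

*Two eigenvalue counts.* Let $\alpha_K$ be the number of eigenvalues of $(I-P_{Q_K})\Pi_K(I-P_{Q_K})$ that are at least $1/6$. Let $\beta_K$ be the number of eigenvalues of $M_K$ below $1/6$. Put $\alpha_0=0$ and $\Pi_0=0$, and note that $\beta_n=0$. For $K$ and $X$ as in the statement, we claim that

$$\alpha_K\le60\,e(X),\qquad\beta_K\le72\,e(X). \tag{A.4}$$

The first bound follows from Lemma 2(i) by taking the trace.

For the second, write $Z=Z_K$ and $N=Z^\top P_XZ$, and let $g$ have entries $\sqrt{w(S_i)}$. The matrices $Z$ and $P_X$ have nonnegative entries, and $Zg\le u_1$ entrywise. Thus $Ng\le Z^\top u_1=g$, that is, $\sum_{j\ne i}N_{ij}g_j\le(1-N_{ii})g_i$. After its rows and columns are scaled by $g$, the matrix $N+I-2\operatorname{diag}N$ is therefore diagonally dominant with nonnegative diagonal. Hence $N\succeq2\operatorname{diag}N-I$.

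Put $E=M_K-N$ and $E'=E-2\operatorname{diag}E$. Then

$$M_K\succeq2\operatorname{diag}M_K-I+E'\succeq\tfrac13I+E' .$$

So $E'$ has at least $\beta_K$ eigenvalues below $-1/6$. Since $\|E'\|_F^2=\|E\|_F^2\le\|\Pi_K-P_X\|_F^2=2e(X)$, we obtain (A.4).

*A rank bound.* For $0\le K<L\le n$, let $J=\{j:K<b_j,\ f_j\le L\}$. We claim that

$$|J|\le L-K+\alpha_K+\beta_L. \tag{A.5}$$

Suppose first that $K\ge1$, and use the sets $S_i$ defined for $L$. Given $j\in J$, let $(S,K)$ be the level-$K$ ancestor of leaf $j$, and let it lie on path $i$. Then $i\notin J$ and $S_j\subseteq S$. The due date of $(S,K)$ is at most $f_j\le L$, so (∗) shows that $S_i$ is defined and contained in $S$. The vector

$$x_{S_j}/\sqrt{w(S_j)}-x_{S_i}/\sqrt{w(S_i)}$$

is supported on $S$ and orthogonal to $x_S$. These $|J|$ vectors are linearly independent, because each $x_{S_j}$ with $j\in J$ occurs in only one of them. They span a subspace $V$ of $\operatorname{range}Z_L\cap\ker P_{Q_K}$. If $K=0$, take instead $V=\operatorname{range}Z_L$, which has dimension $|J|$.

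In both cases, $V$ has a subspace of codimension at most $\alpha_K$ whose nonzero vectors satisfy $v^\top\Pi_Kv<\|v\|^2/6$. It also has a subspace of codimension at most $\beta_L$ on which $v^\top\Pi_Lv\ge\|v\|^2/6$. On their intersection, $\Pi_L-\Pi_K$ is positive definite. This matrix has rank $L-K$, which proves (A.5).

*The ordering.* Give point $i$ the window of positions $\{l_i+1,\dots,h_i\}$, where

$$l_i=\max_{0\le K<b_i}(K-\alpha_K),\qquad h_i=\min_{f_i\le L\le n}(L+\beta_L).$$

We have $0\le l_i<b_i\le f_i\le h_i\le n$, so the windows are nonempty subsets of $\{1,\dots,n\}$.

Suppose that an interval $\{l+1,\dots,h\}$ contains at least one window. Take the least $K$ with $K-\alpha_K\ge l$ and the greatest $L$ with $L+\beta_L\le h$. Each point $i$ whose window lies in the interval satisfies $K<b_i\le f_i\le L$. By (A.5), there are at most $(L+\beta_L)-(K-\alpha_K)\le h-l$ such points.

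Applying this to the maximal intervals in any union of windows verifies Hall's condition. The points can therefore be assigned distinct positions within their windows.

Finally, let $(S,K)$ be resolved and lie on path $i$, so that $f_i\le K$. If $S$ contains none of the first $K$ points, then the position of $i$ lies in $\{K+1,\dots,K+\beta_K\}$. If $S$ contains two or more, then one of them has $b_j>K$, and its position lies in $\{K-\alpha_K+1,\dots,K\}$. There are thus at most $\alpha_K+\beta_K\le132\,e(X)$ exceptional clusters. □

**Proof of Lemma 4.** Since $P_Yu_1=u_1$, we can choose a flag $(\Pi'_K)$ such that $\Pi'_L=P_Y$ and, for $K\le L$, the range of $\Pi'_K$ contains $P_Yu_1,\dots,P_Yu_K$. To do so, apply Gram–Schmidt to these vectors, replacing a dependent vector by any new direction in the range of $P_Y$, and complete the basis arbitrarily. For $K\le L$,

$$\|(I-\Pi'_K)\Pi_K\|_F^2\le\sum_{k\le L}\|u_k-P_Yu_k\|^2=e(Y).$$

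Writing $X=\Pi_KX+(I-\Pi_K)X$ shows that the residual of $X$ for the new flag is at most $(\sqrt{e(X)}+\sqrt{e(Y)})^2$. The new residual of $Y$ is zero. Theorem 1 thus gives a dendrogram $G$ with $G_L=Y$ and

$$d(X,G_K)\le1000\,p\,\big(\sqrt{e(X)}+\sqrt{e(Y)}\big)^2 .$$

Let $\pi$ be an optimal bijection from the clusters of $Y$ to those of $H_L$. For $K\le L$, every cluster of $G_K$ is a union of clusters of $Y$. Replace it by the union of their images under $\pi$, and call the result $H'_K$. These clusterings are nested, and $H'_L=H_L$. Points that $\pi$ matches correctly remain correctly matched, so $d(G_K,H'_K)\le d(Y,H_L)$. The triangle inequality finishes the proof. □

**Proof of Proposition 1.** Choose $n$ large and divisible enough for the following splits. Let $X=\{C_1,\dots,C_K\}$ have equal clusters, indexed modulo $K$. Form $Y$ by giving its $k$th cluster a fraction $1-\eta$ of $C_k$ and a fraction $\eta$ of $C_{k+1}$.

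Split each cluster of $Y$ into $\lfloor L/K\rfloor$ or $\lceil L/K\rceil$ equal parts, $L$ in all, each with the same proportions $1-\eta$ and $\eta$. Call the result $X'$. It is balanced because $K\lfloor L/K\rfloor\ge L/2$.

The equal proportions give $P_{X'}X=P_YX$. So the projector $W=P_{X'}-P_Y$, of rank $L-K$, satisfies $WX=0$. Put

$$A=2(P_X-\Pi_1)+W .$$

This matrix is positive semidefinite and annihilates $u_1$, so it is the Gram matrix of centered data. Its spectral flag has $\Pi_K=P_X$ and $\Pi_L=P_X+W$, and both eigengaps are at least 1. Hence $\delta(X)=0$. By (A.1),

$$\delta(X')\le\operatorname{tr}A(I-P_{X'})=2\|(I-P_{X'})X\|_F^2=4K\eta(1-\eta).$$

Given $H$, fix optimal bijections from $X$ to $H_K$ and from $X'$ to $H_L$. Within one cluster of $X'$, consider the points that both bijections match correctly. They lie in one cluster of $H_L$, hence in one cluster of $H_K$, and hence in one cluster of $X$. They therefore form at most a fraction $1-\eta$ of their cluster of $X'$. Summing over $X'$ gives the claim. □

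**Proof of Proposition 2.** For each dyadic interval $I\subseteq\{1,\dots,2^h\}$ of length at least 2, take three points $a,b,z$. Different triples never share a cluster. The clustering $X_t$ divides the triple of $I$ as follows:

- into the single cluster $\{a,b,z\}$, if $t$ precedes $I$;
- into $\{a,z\}$ and $\{b\}$, if $t$ is in the left half of $I$;
- into $\{a\}$ and $\{b,z\}$, if $t$ is in the right half of $I$;
- into singletons, if $t$ follows $I$.

For $s<t$, exactly one interval has $s$ in its left half and $t$ in its right half. After deleting its point $z$, $X_t$ refines $X_s$.

Fix a dendrogram and an optimal bijection for each $t$. In every $I$, one of the two halves has an error on the triple of $I$ at all of its indices. Otherwise $b$ and $z$ would be apart at one level of the dendrogram and together at a level at least as fine. Starting from $\{1,\dots,2^h\}$ and descending $h$ times into such a half, we reach an index with errors on $h$ different triples. □

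**Proof of Proposition 3.** Take $n=4m$ points $a_1,\dots,a_{2m},b_1,\dots,b_{2m}$. Let $X_0$ separate the $a$'s from the $b$'s, and let $u_2$ equal $\pm1/\sqrt n$ accordingly. For $1\le t\le m$, put $k=2m-t$ and

$$h_t^a=\sqrt{\frac k{k+1}}\Big(x_{\{a_t\}}-\frac1k\sum_{s>t}x_{\{a_s\}}\Big).$$

Define $h_t^b$ in the same way, and set

$$u_{2t+1}=(h_t^a+h_t^b)/\sqrt2,\qquad u_{2t+2}=(h_t^a-h_t^b)/\sqrt2 .$$

Complete these vectors to an orthonormal basis, and take the centered Gram matrix $A=\sum_{j\ge2}(2^n-2^j)u_ju_j^\top$. Then $\delta(X_0)=0$.

The projector $\Pi_{2t+2}$ is that of the clustering obtained from $X_0$ by making $a_1,b_1,\dots,a_t,b_t$ singletons. Merge $a_t$ with $b_t$ in this clustering to get $X_t$, which has $2t+1$ clusters. Then $P_{X_t}=\Pi_{2t+2}-vv^\top$, where $v=(x_{\{a_t\}}-x_{\{b_t\}})/\sqrt2$. Since $(v^\top u_{2t+2})^2=k/(k+1)$,

$$\mathcal D(X_t)-\mathcal D^*_{2t+1}=v^\top Av-(2^n-2^{2t+2})\le\frac{2^{2t+2}}{k+1}.$$

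The eigengap is $2^{2t+1}$, so $\delta(X_t)\le2/m$.

Recall that $K-\phi(X,H_K)=\frac12\|P_X-P_{H_K}\|_F^2$. If some $H_{2t+1}$ separates $a_t$ from $b_t$, its projector differs from $P_{X_t}$ by $1/2$ in two entries, which gives the claim with $X=X_t$. Otherwise $H_2$ keeps all $m$ pairs together, and

$$2-\phi(X_0,H_2)=\|(I-P_{H_2})u_2\|^2\ge2m/n=1/2 .\qquad\square$$

## References

[1] A. Arutyunova, H. Röglin, The price of hierarchical clustering, in: European Symposium on Algorithms (ESA), 2022.

[2] M.-F. Balcan, A. Blum, S. Vempala, A discriminative framework for clustering via similarity functions, in: ACM Symposium on Theory of Computing (STOC), 2008.

[3] M.-F. Balcan, Y. Liang, P. Gupta, Robust hierarchical clustering, J. Mach. Learn. Res. 15 (2014), arXiv:1401.0247.

[4] S. Dasgupta, P.M. Long, Performance guarantees for hierarchical clustering, J. Comput. System Sci. 70 (2005) 555–569.

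[5] F. Glover, Maximum matching in a convex bipartite graph, Naval Res. Logist. Quart. 14 (1967) 313–316.

[6] S. Laenen, B.-A. Manghiuc, H. Sun, Nearly-optimal hierarchical clustering for well-clustered graphs, 2023, arXiv:2306.09950.

[7] L. Lei, X. Li, X. Lou, Consistency of spectral clustering on hierarchical stochastic block models, 2020, arXiv:2004.14531.

[8] G. Lin, C. Nagarajan, R. Rajaraman, D.P. Williamson, A general approach for incremental approximation and hierarchical clustering, SIAM J. Comput. 39 (2010) 3633–3669.

[9] P. Macgregor, H. Sun, A tighter analysis of spectral clustering, and beyond, in: International Conference on Machine Learning (ICML), 2022, arXiv:2208.01724.

[10] M. Meilă, Good (K-means) clusterings are unique (up to small perturbations), J. Multivariate Anal. 173 (2019) 1–17.

[11] M. Meilă, Guarantees for hierarchical clustering by the sublevel set method, 2020, arXiv:2006.10274.

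[12] M. Meilă, H. Zhang, Distribution free optimality intervals for clustering, 2021, arXiv:2107.14442.

[13] R. Peng, H. Sun, L. Zanetti, Partitioning well-clustered graphs: Spectral clustering works!, in: Conference on Learning Theory (COLT), 2015, arXiv:1411.2021.

[14] A.K. Sinop, How to round subspaces: A new spectral clustering algorithm, 2015, arXiv:1503.00827.

[15] G. Tyler, L. Zanetti, An improved and generalised analysis for spectral clustering, 2025, arXiv:2511.23261.
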